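# Rank Aggregation with Position Tolerance, and a Sharp Threshold for Arrow's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Prasad, Pareek and Ravikumar (2015) proposed to escape Arrow's theorem by imposing independence of irrelevant alternatives (IIA) only on pairs where at most a fraction δ of the voters dissent. For n alternatives, Borda Count achieves this for δ < 1/n. We ask how far the idea can be taken, over all distributional aggregation rules. We first show that no Pareto-efficient rule improves on Borda Count. We then allow the outcome to err by t positions, and find that the picture changes. When t is any fixed fraction of n below one half, the largest admissible dissent is Θ(1/√log n). For every t ≥ 1 below n/2 − 1, we determine it within a factor O(log²(n/t)). The rules that attain our bounds satisfy Pareto-efficiency and the Condorcet criterion exactly, whereas positional scoring rules gain nothing from the tolerance.

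## 1. Introduction

We consider the problem of turning a distribution over rankings of n alternatives into one consensus ranking. Arrow (1951) showed that natural requirements on such a procedure conflict. Several communities have since asked how much of these requirements can be kept.

In Social Welfare Theory, one response is to listen only to supermajorities. Those with dissent at most δ are always acyclic exactly when δ < 1/n (Ferejohn & Grether, 1974; Greenberg, 1979), and Baharad & Nitzan (2003) connect this quota with Borda Count. Another response is to weaken IIA. Baigent (1987) forbids only strict reversals, and Maskin (2020) lets the outcome depend on preference intensities.

In Probability, quantitative versions of Arrow's theorem bound how often the axioms fail for random voters (Kalai, 2002; Mossel, 2012; Keller, 2012; Falik & Friedgut, 2012). These results measure the frequency of a violation. We measure its size, in the worst case.

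In Theoretical Computer Science, orderings that keep prescribed pairs close together are studied under the name of graph bandwidth (Chung & Seymour, 1989; Feige, 2000). Our constraints are a one-sided analogue: a preferred alternative may be far ahead of its rival, but not far behind.

In Machine Learning, Prasad et al. (2015) restated the axioms in terms of marginals of the vote distribution and relaxed them by a margin. They proved that Borda Count needs the smallest margin among positional scoring rules. This is the closest work to ours. It leaves open what other rules can do, and whether its guarantee, which covers only a dissent below 1/n, can be made substantially stronger.

We answer both questions. We add a *position tolerance* t to the axioms, and let δ\*(n,t) be the threshold dissent up to which IIA is compatible with Pareto-efficiency.

Our first contribution is an equivalence. Under Pareto-efficiency, relaxed IIA holds exactly when no supermajority is overruled by more than t positions. It follows that Borda Count is optimal among all rules at t = 0.

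Our second contribution is a robust impossibility theorem. Suppose IIA is imposed only on 99% majorities, and forbids only swings from far ahead to far behind, where "far" means 49% of the list. For large n this is still incompatible with Pareto-efficiency. The obstruction is a high-dimensional Condorcet cycle.

Our third contribution is a possibility theorem, which matches this obstruction up to a constant factor when t is linear in n. Table 1 summarizes the results.

| Tolerance t | Threshold δ\*(n,t) |
|---|---|
| 0 | exactly 1/n |
| O(log n) | Θ(1/n) |
| n^α, fixed 0 < α < 1 | n^(α−1), up to a polylogarithmic factor |
| n/(log n)^α, fixed α > 0 | (log n)^(−α−1/2), up to a factor O((log log n)²) |
| ηn, fixed 0 < η < 1/2 | Θ(1/√log n) |

*Table 1. The dissent up to which IIA and Pareto-efficiency are compatible.*

## 2. Problem Setup

Let $\mathcal X=[n]$ with $n\ge3$. A ranking σ puts $x$ at position $\sigma(x)$, and smaller positions are better. For a distribution $P$ over rankings, $P_{x<y}$ is the probability that $x$ is above $y$. A *rule* is an arbitrary map $P\mapsto\sigma_P$ to single rankings. It is *Pareto-efficient* if $P_{x<y}=1$ implies $\sigma_P(x)<\sigma_P(y)$.

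The *dissent* from placing $x$ above $y$ is $d(x,y)=P_{y<x}$. By the union bound, $d(x,z)\le d(x,y)+d(y,z)$. Given $\delta\in[0,1/2]$, we draw an *arc* $x\to y$ between distinct alternatives when $d(x,y)\le\delta$. Every ranking reverses some arc of every directed cycle, so a cycle has at least $1/\delta$ vertices.

Throughout, $t$ is an integer with $0\le t<n/2-1$, and $\eta=t/n$. The symbol log denotes the base-2 logarithm, and all implied constants are absolute. Proofs are in the appendices.

## 3. Axiomatic Analysis

### 3.1. Relaxing the Axioms in Position

**Definition 1.** A rule satisfies *$(\delta,t)$-IIA* if there are no $x,y$ and distributions $P,Q$ with $P_{x<y}=Q_{x<y}\ge1-\delta$ such that
$$\sigma_P(x)-\sigma_P(y)>t\qquad\text{and}\qquad\sigma_Q(y)-\sigma_Q(x)>t.$$

**Definition 2.** A rule satisfies *$(\delta,t)$-Strong Condorcet* if $\sigma_P(x)-\sigma_P(y)\le t$ for every $P$ and every arc $x\to y$.

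At $t=0$ these are the ε-IIA and ε-Strong Condorcet axioms of Prasad et al. (2015), with $\epsilon=1/2-\delta$. A positive tolerance distinguishes a swap of neighbors from a swing across much of the list.

**Definition 3.** The *threshold* $\delta^*(n,t)$ is the supremum of those $\delta\in[0,1/2]$ for which some Pareto-efficient rule satisfies $(\delta,t)$-IIA.

### 3.2. Comparative Analysis of Axioms

Definition 2 clearly implies Definition 1. The converse also holds, although Definition 1 does not say which side of a pair should win.

**Theorem 1 (Equivalence).** *A Pareto-efficient rule satisfies $(\delta,t)$-IIA if and only if it satisfies $(\delta,t)$-Strong Condorcet.*

Together with the classical Condorcet cycle, this settles the case of zero tolerance.

**Proposition 1.** *We have $\delta^*(n,0)=1/n$, and Borda Count satisfies $(\delta,0)$-IIA for every $\delta<1/n$.*

A tolerance does not help positional rules.

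**Proposition 2.** *No positional scoring rule with strictly decreasing scores satisfies $(\delta,t)$-IIA for any $\delta>1/n$.*

### 3.3. An Impossibility Theorem with Position Tolerance

**Theorem 2 (Impossibility).** *There is a constant $C$ such that, for $t\ge1$,*
$$\delta^*(n,t)\le\frac2n+\frac{C\eta}{\sqrt{\log n}+\log(1/\eta)}.$$

The two terms in the denominator come from different electorates. The term $\log(1/\eta)$ comes from a Condorcet cycle with groups of clones inserted in a self-similar pattern. For $\sqrt{\log n}$, we place the alternatives in a torus of dimension $\Theta(\log n)$ and let each voter read one coordinate. Concentration of measure then links any two large sets of alternatives by a chain of small total dissent. In particular, it links the bottom of any consensus ranking to the top.

## 4. Aggregation by Schedules

We build our rules by assigning the alternatives to numbered slots.

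**Definition 4.** A *schedule* on $S\subseteq\mathcal X$ is a map $f:S\to\mathbb Z$ such that every arc $x\to y$ in $S$ has $f(x)\le f(y)+1$, and has $f(x)\le f(y)$ if $d(x,y)=0$. Its *load* is $\max_i|f^{-1}(i)|$.

Sorting by a schedule of load λ overrules no arc by more than $2\lambda$ positions, so we seek a schedule of small load. Schedules are closed under restriction, pointwise minimum and pointwise maximum. They are also closed under composition with a nondecreasing map $\mathbb Z\to\mathbb Z$ whose increments are at most one.

### 4.1. Separating and Folding

**Lemma 1 (Compression).** *If $S$ has a schedule of load at most λ, then for every nonempty finite integer interval $J$ it has a schedule with values in $J$ and load at most $\lambda+|S|/|J|$.*

The next lemma pulls two large groups apart. It uses either the Borda score or a Lipschitz correction of it.

**Lemma 2 (Separation).** *There are constants $c_0,c_1\in(0,1/2]$ with the following property. Let $L\ge1$ be an integer with $0<(L+1)\delta\le c_1/\sqrt{\log n}$. Then every $S$ with $|S|\ge2$ has a schedule $f$ such that $f\le0$ on at least $c_0|S|$ alternatives and $f\ge L+1$ on at least $c_0|S|$ alternatives.*

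We would like to recurse on the two groups, but the slots between them may be overloaded. A crowded slot cannot simply be widened, because this stretches the arcs that cross it. Instead we let the slots on its two sides overlap, and spread its contents over the overlap.

**Definition 5.** Let $f$ be a schedule on $S$, and $I$ a finite integer interval. A *ramp across $I$* of *length* $T$, where $0\le T\le|I|$, is a schedule $R:S\to\{0,\dots,T+1\}$ that equals $0$ where $f<\min I$ and equals $T+1$ where $f>\max I$. Its *inner loads* are $w_i=|R^{-1}(i)|$ for $1\le i\le T$.

**Lemma 3 (Folding).** *Let $|I|=\ell=1000\cdot2^k$ for an integer $k\ge0$, and let $s=|f^{-1}(I)|$. Suppose $f^{-1}(I)$ has a schedule of load at most λ, where $\lambda>0$ and $\lambda\ge2000(k+2)s/\ell$. Then there is a ramp across $I$ of length at least $\ell/12$ whose inner loads are at most $\lambda\ln(4\ell)$.*

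### 4.2. A Possibility Theorem with Position Tolerance

**Theorem 3 (Possibility).** *There is a constant $c>0$ such that, for $t\ge1$ and*
$$\delta\le\frac{c\,\eta}{\sqrt{\log n}\,\log^2(1/\eta)},$$
*some rule satisfies $(\delta,t)$-IIA and $(\delta,t)$-Strong Condorcet, is Pareto-efficient, and ranks a Condorcet winner first whenever one exists.*

Such a rule also satisfies the Majority Rule axiom exactly. Theorems 2 and 3 together give our main result.

**Theorem 4 (Sharp threshold).** *For every fixed $0<\eta<1/2$, with constants depending on η,*
$$\delta^*(n,\lfloor\eta n\rfloor)=\Theta\big(1/\sqrt{\log n}\big).$$

A tolerance of one percent of the list therefore raises the admissible dissent from $1/n$ to order $1/\sqrt{\log n}$, and no rule does better. For general $t\ge1$, Theorems 2 and 3 and the bound $\delta^*(n,t)\ge1/n$ determine the threshold within a factor $O(\log^2(n/t))$.

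## 5. Discussion

Our constants are not optimized, and Theorem 3 improves on Borda Count only for large $n$. The bounds match up to constants for $t=O(\log n)$ and for $t=\Theta(n)$, but we have not determined the exact logarithmic factor in between. We also do not know whether the rules of Theorem 3 can be made monotone.

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 1

We adapt the contagion step in Arrow's argument. Consider a Pareto-efficient rule satisfying $(\delta,t)$-IIA. Write $x\rhd_\gamma y$ if every $P$ with $P_{x<y}=\gamma$ has $\sigma_P(x)-\sigma_P(y)\le t$. Two facts hold.

**(i)** For $0\le a\le\delta$ and $x\ne y$, either $x\rhd_{1-a}y$ or $y\rhd_a x$. This restates Definition 1.

**(ii)** If $\alpha+\beta\le1$ and $x,y,z$ are distinct, then $x\rhd_\alpha y$ and $y\rhd_\beta z$ cannot both hold.

To see (ii), fix an order of $\mathcal X\setminus\{y\}$ with $z$ first and $x$ last. Insert $y$ at the bottom with probability α, at the top with probability β, and just after $z$ otherwise. Then $P_{x<y}=\alpha$ and $P_{y<z}=\beta$, so the two relations would give $\sigma_P(x)-\sigma_P(z)\le2t$. Pareto-efficiency gives $\sigma_P(x)-\sigma_P(z)\ge n-2>2t$.

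Now suppose $y\rhd_a x$ for some $a\le\delta$, and take a third alternative $z$. By (ii), both $z\rhd_{1-a}y$ and $x\rhd_{1-a}z$ fail. By (i), $y\rhd_a z$ and $z\rhd_a x$. Since $2a\le1$, this contradicts (ii).

Hence (i) gives $x\rhd_{1-a}y$ for all $x\ne y$ and $a\le\delta$, which is Definition 2. The other direction is immediate. ∎

### A.2. Proofs of Propositions 1 and 2

Let $U$ be uniform on the $n$ cyclic rotations of $1,2,\dots,n$. At $\delta=1/n$ its arcs contain the cycle $1\to2\to\dots\to n\to1$, so Theorem 1 gives $\delta^*(n,0)\le1/n$. If $\delta<1/n$, then under any $P$ each arc $x\to y$ satisfies
$$\mathbb E_{\pi\sim P}[\pi(y)-\pi(x)]\ge(1-\delta)-(n-1)\delta>0.$$
Thus Borda Count ranks $x$ above $y$. This proves Proposition 1.

Under $U$, all alternatives have equal positional scores. Mix $U$ with the ranking $1,2,\dots,n$, giving the latter a small weight $p>0$. Any strictly decreasing scoring rule then outputs that ranking. For small $p$ we have $d(n,1)=p+(1-p)/n\le\delta$, and this arc is overruled by $n-1>t$ positions. The rule is Pareto-efficient, so Theorem 1 gives Proposition 2. ∎

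### A.3. Proof of Theorem 2

By Theorem 1, we may assume that every distribution has a ranking σ with $\sigma(x)-\sigma(y)\le t$ on all arcs $x\to y$. We derive two bounds:
$$\delta\le\frac2n+\frac{32\eta}{\log(1/\eta)},\tag{1}$$
$$\delta=O\big(\eta/\sqrt{\log n}\big)\quad\text{if }t\ge\sqrt n.\tag{2}$$
These imply the theorem, because $\log(1/\eta)\ge\frac12\log n$ when $t<\sqrt n$.

**Proof of (1).** The construction is in the spirit of the self-similar trees of Chung & Seymour (1989). The bound is trivial for $\eta\ge1/8$. Otherwise, let $k\ge1$ be the largest integer with $4t\,2^k+k2^{k-1}\le n$.

A *block* is a sequence of disjoint layers of alternatives. A block of level 0 is one layer of at least $4t$ alternatives. A block of level $i+1$ consists of a block of level $i$, then $2^i$ singleton layers, then another block of level $i$.

Arrange $\mathcal X$ as a block of level $k$. It has $N=(k+2)2^{k-1}$ layers. A voter starts at a uniformly random layer and lists the layers cyclically, using a fixed order inside each. Suppose $\delta\ge1/N$. Then every alternative has an arc to every alternative in the cyclically next layer.

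For a block $W$, let $a(W)$ be the smallest value of σ on its first layer, and $b(W)$ the largest value on its last layer. Put $e_i=(2^{i+1}-2)t$. We claim that each block of level $i$ satisfies
$$\sigma(W)\subseteq[a(W)-e_i,\ b(W)+e_i]\qquad\text{and}\qquad b(W)-a(W)\ge4t-1.$$
The first statement implies the second, since $W$ has at least $4t\,2^i$ alternatives. The first is clear at level 0.

Let $W$ have halves $W',W''$ of level $i$. Following the arcs through the singleton layers gives
$$b(W')-a(W'')\le(2^i+1)t\le2^{i+1}t.$$
By induction, $a(W')\le b(W')$ and $a(W'')\le b(W'')$. Therefore $a(W'')\ge a(W)-2^{i+1}t$ and $b(W')\le b(W)+2^{i+1}t$. The claim follows, as $e_{i+1}=e_i+2^{i+1}t$.

For the whole block, the arcs from the last layer to the first give $b-a\le t$, a contradiction. Hence $\delta<1/N$. By maximality of $k$, we have $n<2^k(8t+k+1)$. This yields
$$\frac1N\le\frac2n+\frac{16\eta}{k+2}\qquad\text{and}\qquad\frac1\eta<2^k(k+9)\le2^{2(k+2)},$$
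which proves (1).

**Proof of (2).** We may assume that $n$ is large.

*The group.* Let $D$ be the largest power of two with $D\le\frac18\log n$. Identify $[D]$ with the leaves of a complete binary tree. For a node $v$ with $2^h$ leaves below it, let $e_v\in\mathbb R^D$ equal $2^{-h-1}$ on those leaves and zero elsewhere. The average entry of each $e_v$ is $1/(2D)$.

Let $G$ be the subgroup of $(\mathbb R/\mathbb Z)^D$ generated by these $M=2D-1$ vectors. List them as $e_1,\dots,e_M$ with children before parents, and let $G_j$ be generated by the first $j$. Twice a leaf vector is zero in $G$, and twice any other generator is the sum of its children's vectors. Hence
$$2e_j\in G_{j-1},\qquad G_j=G_{j-1}\cup(G_{j-1}+e_j),\qquad|G|\le2^M\le n^{1/4}.$$

*Concentration.* Put $r=\lceil4\sqrt D\rceil$. We claim that if $A,B\subseteq G$ have density at least $1/16$, then some point of $B$ is obtained from a point of $A$ by adding at most $r$ generators. We use the martingale method of Maurey (1979) along a chain of subgroups (Milman & Schechtman, 1986).

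Let $\phi(y)$ be the least number of generators, with repetition allowed, that must be added to a point of $A$ to reach $y$. Let $\phi_j(y)$ be the average of φ over $y+G_j$. Since $\phi(y+e_j)\le\phi(y)+1$, we have
$$\phi_{j-1}(y+e_j)\le\phi_{j-1}(y)+1.$$
Applying this also at $y+e_j$, and using $2e_j\in G_{j-1}$, shows that $\phi_{j-1}(y)$ and $\phi_{j-1}(y+e_j)$ differ by at most 1. Their average is $\phi_j(y)$, so $|\phi_j-\phi_{j-1}|\le1/2$.

For uniform $y$, the sequence $\phi_M(y),\dots,\phi_0(y)$ is a martingale. By Azuma's inequality, each of the events $\pm(\phi-\mathbb E\phi)\ge2\sqrt D$ has probability at most $\exp(-8D/M)<1/16$. As φ vanishes on $A$, we get $\mathbb E\phi<2\sqrt D$. Hence $\phi<4\sqrt D$ somewhere on $B$, proving the claim.

*The electorate.* A *step* is one of the $2D$ real vectors $s=e_M+e$, where $e\in\{0,e_1,\dots,e_M\}$. Since $e_M$ belongs to the root, every step has positive entries. Their average is at most $1/D$.

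Put $q=\lfloor n/(2D|G|)\rfloor$. A *site* is a triple $(x,s,j)$ with $x\in G$, $s$ a step and $0\le j<q$. Its location is $x+js/q$ in the torus. The number of sites lies between $n/2$ and $n$, so we can place the alternatives with one or two at each site. Also $Dq\ge n^{3/4}/4$.

A voter chooses $i\in[D]$ and $\theta\in[0,1)$ independently and uniformly. She sorts the alternatives by increasing fractional part of θ plus their $i$th coordinate, breaking ties in a fixed order.

Call $(z,z')$ a *move* if the location of $z'$ is that of $z$ plus $s/q$, for some step $s$. The voter puts $z$ above $z'$ unless the fractional part wraps around. Given $i$, this has probability at most $s_i/q$. Every move therefore has dissent at most $1/(Dq)$.

*Linking the bottom to the top.* Let $A$ consist of the points $x+s$ for which a site $(x,s,j)$ holds one of the last $\lceil n/8\rceil$ alternatives of σ. Let $B$ consist of the points $x-s$ for which such a site holds one of the first $\lceil n/8\rceil$. In either definition, a point of $G$ accounts for at most $4Dq\le2n/|G|$ alternatives. So both sets have density at least $1/16$.

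Apply the claim to $A$ and $B-re_M$, padding the sum with zeros. This shows that some point of $B$ is reached from a point of $A$ in exactly $r$ steps, which takes $rq$ moves. The starting point is reached from a bottom alternative $z$ in at most $q$ moves. From the endpoint, a top alternative $z'$ is reached in at most $2q$ moves. Thus a chain of at most $(r+3)q$ moves leads from $z$ to $z'$, while $\sigma(z)-\sigma(z')\ge3n/4-1$.

If $\delta<1/(Dq)\le4n^{-3/4}$, then (2) holds because $\eta\ge n^{-1/2}$. Otherwise, cut the chain into pieces of $\lfloor\delta Dq\rfloor\ge\delta Dq/2$ moves, the last possibly shorter. By the triangle inequality, the ends of each piece coincide or form an arc. Hence
$$\frac{3n}4-1\le t\left(1+\frac{2(r+3)}{\delta D}\right).$$
Since $t<n/2-1$, we obtain $\delta\le8\eta(r+3)/D=O(\eta/\sqrt{\log n})$. ∎

## Appendix B. Proofs for Section 4

We use one observation repeatedly. Suppose a formula involves a schedule $g$ with values in $J$ that is defined only on part of $S$. Suppose also that, at every other point, the formula gives the same result whichever value in $J$ is substituted for $g$. Then, when checking any one arc, we may assume that $g$ satisfies Definition 4 on that arc. Indeed, missing values can be filled in so that $g$ agrees at the two endpoints. We call this *filling in*.

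### B.1. Proof of Lemma 1

Assume $S\ne\emptyset$. Scan the slots in increasing order and merge them into groups, closing a group as soon as it holds at least $|S|/|J|$ alternatives. There are at most $|J|$ nonempty groups, each of size at most $\lambda+|S|/|J|$. Number them consecutively within $J$. This composes the schedule with a nondecreasing map whose increments are at most one. ∎

### B.2. Proof of Lemma 2

We use the following case of the main theorem of Arora, Rao & Vazirani (2009).

> There are constants $c',\beta>0$ with the following property. Suppose $v_1,\dots,v_m$ are unit vectors, $m\ge2$, whose squared distances obey the triangle inequality and satisfy $\sum_{i<j}\|v_i-v_j\|^2\ge m^2/2$. Then there are sets $A,B\subseteq[m]$, each of size at least $c'm$, with $\|v_i-v_j\|^2\ge\beta/\sqrt{\log m}$ for all $i\in A$ and $j\in B$.

Applying this theorem to a directed problem through a potential function follows an idea of Agarwal et al. (2005). Here the potential is the Borda score.

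Let $m=|S|$, and let $\pi_S(x)$ be the position of $x$ within $S$ under the vote π. Define
$$b(x)=\tfrac1m\,\mathbb E\,\pi_S(x),\qquad\rho(x,y)=\tfrac1m\,\mathbb E\,|\pi_S(x)-\pi_S(y)|.$$
Then ρ is a metric, and
$$b(x)-b(y)+\rho(x,y)=\tfrac2m\,\mathbb E\,(\pi_S(x)-\pi_S(y))^+\le2d(x,y).\tag{3}$$

Let $v_x$ have a coordinate for each pair $(\pi,j)$ with $j\in[m]$. This coordinate is $\sqrt{P(\pi)/m}$ if $\pi_S(x)\le j$, and its negative otherwise. These are unit vectors with $\|v_x-v_y\|^2=4\rho(x,y)$. Their squared distances sum to $2(m^2-1)/3\ge m^2/2$. We obtain sets $A,B\subseteq S$ of size at least $c'm$ at ρ-distance at least $\Delta=\beta/(4\sqrt{\log n})$.

Put $h(x)=\min(\Delta,\rho(x,A))$. This function is 1-Lipschitz for ρ. By (3), both $u=b$ and $u=b+h$ satisfy $u(x)-u(y)\le2d(x,y)$.

Let $c_0=c'/4$. For each of these two functions, let $u^-$ and $u^+$ be its $\lceil c_0m\rceil$th smallest and largest values. Fewer than $c'm$ alternatives lie outside $[u^-,u^+]$ for at least one of the functions. So some $x\in A$ and $y\in B$ lie inside for both. Since $h(y)-h(x)=\Delta$, one of the two functions has $u^+-u^-\ge\Delta/2$.

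For that function, $f=\lfloor(u-u^-)/(2\delta)\rfloor$ is a schedule. It is at most $0$ where $u\le u^-$, and at least $\lfloor\Delta/(4\delta)\rfloor$ where $u\ge u^+$. Taking $c_1=\min(1/2,\beta/16)$ completes the proof. ∎

### B.3. Proof of Lemma 3

Give a ramp of length $T$ the *score*
$$\sum_{i=1}^T\big(4-e^{w_i/\lambda}\big).$$
Each term is at most 3. For a subinterval $K\subseteq I$, let $V(K)$ be the largest score of a ramp across $K$, and let $\mu(K)=|f^{-1}(K)|$.

Shifting $f$ and clamping it to $\{0,1\}$ gives a ramp of length zero, so $V(K)\ge0$. Shifting and clamping can also remove any prefix or suffix of the inner slots of a ramp. Hence, in a ramp of largest score,
$$\text{the first }j\text{ inner slots, and also the last }j,\text{ have }\sum e^{w_i/\lambda}\le4j.\tag{4}$$

*Short intervals.* Suppose $|K|=1000$. If $\mu(K)\le\lambda$, shifting and clamping $f$ gives a ramp of length 1000 in which every term is at least $4-e>1$. In all cases, therefore,
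$$V(K)\ge1000\,(1-\mu(K)/\lambda).\tag{5}$$

*Joining two intervals.* Let $K$ consist of an interval $K_1$ followed by an interval $K_2$. We show that
$$V(K)\ge V(K_1)+V(K_2)-500\,(1+\mu(K)/\lambda).\tag{6}$$
Take ramps $R_1,R_2$ of largest score across $K_1,K_2$, with lengths $T_1,T_2$ and inner loads $w_i,w'_i$. Put $\tau=\lfloor\mu(K)/\lambda\rfloor+1$. Each $R_i$ is also a ramp across $K$. If one has length below $2\tau$, keeping only the other loses at most $6\tau$, and (6) holds.

Assume now that $T_1,T_2\ge2\tau$. By (4),
$$\sum_{j=\tau+1}^{2\tau}\ \sum_{i=1}^{j}e^{(w_{T_1-j+i}+w'_i)/\lambda}\le(8\tau)^2,$$
because the terms correspond to distinct pairs drawn from the last $2\tau$ inner slots of $R_1$ and the first $2\tau$ of $R_2$. Fix an overlap $j$ whose inner sum is at most $64\tau$, and put $p=T_1-j$.

By restriction and Lemma 1, $f^{-1}(K)$ has a schedule $g$ with values in $\{p+1,\dots,T_1\}$ and load at most $\lambda+\mu(K)/j\le2\lambda$. Let $X_1=\{f\le\max K_1\}$ and $X_2=S\setminus X_1$. Define
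$$R=\begin{cases}\min(R_1,\,g)&\text{on }X_1,\\ \max(p+R_2,\,g)&\text{on }X_2.\end{cases}$$
Where $f<\min K$ this equals $0$, and where $f>\max K$ it equals $p+T_2+1$, whatever value is substituted for $g$. So filling in applies. We check each type of arc $x\to y$.

- If both ends lie in the same $X_i$, use closure under minimum or maximum.
- If $x\in X_1$ and $y\in X_2$, then $R(x)-R(y)\le g(x)-g(y)$.
- If $x\in X_2$ and $y\in X_1$, then $R_1(x)=T_1+1$ forces $R_1(y)\ge T_1$, so $R(y)=g(y)$. Likewise $R_2(y)=0$ forces $R_2(x)\le1$, so $R(x)=g(x)$.

Thus $R$ is a ramp across $K$, of length $p+T_2\le|K|$.

Outside the overlap, its inner loads are at most the corresponding loads of $R_1$ or $R_2$. For $1\le i\le j$, slot $p+i$ has load at most $w_{p+i}+w'_i+2\lambda$. We have removed $2j$ terms from the two scores, worth at most $6j$. We have added $j$ terms, worth at least $4j-64e^2\tau$. The loss is at most $(4+64e^2)\tau<500\tau$, which proves (6).

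*Conclusion.* Split $I$ into $2^k$ intervals of length 1000, and join them along a complete binary tree. There are fewer than $2^k$ joins, and the values of μ at each level sum to $s$. By (5) and (6),
$$V(I)\ge\frac\ell2-\frac{500(k+2)s}{\lambda}\ge\frac\ell4.$$
A ramp with this score has length at least $\ell/12$. By (4), each of its inner loads satisfies $e^{w_i/\lambda}\le4\ell$. ∎

### B.4. Proof of Theorem 3

Let $L$ be an integer exceeding a sufficiently large absolute constant, and set
$$\delta=\frac{c_1}{(L+1)\sqrt{\log n}},\qquad H=\ln(4L).$$
Let $\ell=1000\cdot2^k$ be the largest number of this form with $\ell\le c_0L/(8H)$. Put $\kappa=4000H/(c_0\ell)$. Then $\kappa=O(H^2/L)$. Since $k+2\le2H$, we also have
$$\kappa\ge\frac{2000(k+2)}\ell,\qquad\frac{c_0\kappa}2\ge\frac{24}\ell,\qquad\frac{c_0\kappa L}{4H}\ge1.\tag{7}$$

**Claim.** Every $S\subseteq\mathcal X$ has a schedule of load at most $\max(1,\kappa|S|)$.

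We induct on $m=|S|$. If $m<1/\delta$, the arcs in $S$ are acyclic, and a topological order is a schedule of load at most one.

Otherwise $m\ge L$. Take $f$ from Lemma 2. The set $\{1,\dots,L\}$ contains at least $L/(2\ell)$ disjoint intervals of length ℓ. One of them, $I$, satisfies
$$s=|f^{-1}(I)|\le\frac{2\ell m}L\le\frac{c_0m}{4H}.$$
Put $\lambda=c_0\kappa m/(4H)$. Then $\lambda\ge\max(1,\kappa s)$, using (7). By induction, $f^{-1}(I)$ has a schedule of load at most λ. By (7), Lemma 3 applies. It gives a ramp $R$ across $I$ of length $T\ge\ell/12$, with inner loads at most $\lambda H=c_0\kappa m/4$. Each of its end values $0$ and $T+1$ is taken by at least $c_0m$ alternatives.

Split $\{0,\dots,T+1\}$ into a lower interval $J_1$ and an upper interval $J_2$, each with at least $\ell/24$ slots. The sets $S_i=R^{-1}(J_i)$ have size at most $(1-c_0)m$. By induction and Lemma 1, $S_i$ has a schedule $g_i$ with values in $J_i$ and load at most $1+(1-c_0)\kappa m+24m/\ell$. Define
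$$\Phi=\max\big(g_1,\min(R,g_2)\big).$$
On $S_1$ this is $\max(g_1,R)\in J_1$, whatever value in $J_2$ is substituted for $g_2$. On $S_2$ it is $\min(R,g_2)\in J_2$, whatever value in $J_1$ is substituted for $g_1$. By filling in, Φ is a schedule.

For $x\in S_i$, either $\Phi(x)=g_i(x)$, or $\Phi(x)=R(x)$ is an inner slot of $R$. By (7), the load of Φ is therefore at most
$$1+(1-c_0)\kappa m+\frac{24m}\ell+\frac{c_0\kappa m}4\le\kappa m.$$
This proves the claim.

*The rule.* If $n<1/\delta$, take a topological order of the arcs. Otherwise $\kappa n\ge1$, and we sort $\mathcal X$ by a schedule of load at most $\kappa n$, breaking ties by Borda score and then by label. Both the schedule and the Borda score respect unanimous pairs, the latter strictly, so the ranking is Pareto-efficient. If an arc is overruled, its ends lie in the same slot or in adjacent slots. They are therefore at most $2\kappa n$ positions apart.

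Finally, move the Condorcet winner, if there is one, to the top. No arc enters it. Every other pair keeps its order and does not move further apart, so both guarantees are preserved.

Choose $L=\lceil C'\eta^{-1}\log^2(1/\eta)\rceil$ with $C'$ a large absolute constant. Since $\kappa=O(\ln^2(4L)/L)$, we get $2\kappa n\le\eta n=t$. Also
$$\delta=\Omega\!\left(\frac{\eta}{\sqrt{\log n}\,\log^2(1/\eta)}\right).$$
For each $P$, let $\sigma_P$ be the lexicographically first ranking with these guarantees. This rule satisfies $(\delta,t)$-Strong Condorcet, and hence $(\delta,t)$-IIA, for this and every smaller δ. ∎
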